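# Dimension-Free Reliability of Multilabel Credal Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution-free guarantee is proved for the credal classifiers obtained by quantifying a Bayesian network with the imprecise Dirichlet model. We assume Boolean labels, a fixed topology, $N$ complete i.i.d. observations, and a fixed equivalent sample size $s>1$. The probability that the output misses the true sequence of labels is at most the fraction of training instances not classified both determinately and correctly, plus a remainder. Our bounds on the remainder do not depend on the number of features, their cardinalities or their dependence. The network enters only through the number $K$ of connected sets of labels. If $N$ is large and $K\le N^{0.001}$, the remainder is at most $N^{-0.001}$ with confidence $1-\exp(-N^{0.001})$. If only $\log(K+1)=o(N)$, it still vanishes in mean square, which covers the multilabel naive credal classifier with $o(N)$ labels. As a condition on $K$, the latter cannot be weakened.

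*Keywords:* Credal classification, imprecise Dirichlet model, multilabel classification, generalisation bounds.

## 1. Introduction

A *credal classifier* answers with a set of classes, discarding a class only when a competitor is better under a whole set of priors. Its purpose is reliability: the answer may be vague, but it should seldom exclude the truth. The standard example is Zaffalon's naive credal classifier (NCC) [20], based on the *imprecise Dirichlet model* (IDM) [19].

In *multilabel classification* the class is a sequence of Boolean labels. Antonucci and Corani [1] formulated the IDM for Bayesian networks of any topology and derived the *multilabel naive credal classifier* (MNCC). In their experiments, the Bayesian counterpart loses accuracy where the MNCC is indeterminate, and the set-valued answer often recovers the truth. Related findings appear in [6, 7]. This evidence is empirical, and a proof faces two obstacles. The model is misspecified by construction, because it treats the replicas of a feature as different variables. It can also have many more parameters than there are observations.

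Existing tools do not remove these obstacles. The classical bounds for naive Bayes deteriorate with the number of features [14, 15]. Bounds from uniform stability [3, 4, 10] need the effect of one observation to be negligible compared with the margin, whereas the IDM margin is worth only a constant number of observations. The distribution-free analysis of Devroye and Wagner [8], which is the closest in spirit, concerns rules that are linear in the data and bounds a second moment. Conformal methods [12, 18] obtain coverage by recalibrating the output, and exchangeability alone need not protect the user of an individual training set [2]. Credal learning theory [5] addresses a different issue, namely uncertainty about the generating distribution.

We show that the unmodified credal classifier is certified by its own training performance. For a fixed topology, complete i.i.d. data and equivalent sample size $s>1$, the probability of including the truth is, up to a remainder, at least the fraction of training instances answered with the true sequence alone. The remainder vanishes uniformly over the distribution and the number of features, provided the labels are not too many. With few labels the confidence is exponential in a power of the sample size. With many labels we prove a mean-square bound, and we identify the growth rate at which a uniform bound becomes impossible. The results are asymptotic: our constants give no useful numbers for small samples.

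The paper is organised as follows. Section 2 fixes the notation, and Section 3 defines the quantities to be compared. The theorems are stated in Section 4 and illustrated in Section 5. Conclusions are in Section 6, and the proofs in the appendix.

## 2. Preliminaries

Let $\boldsymbol C=(C_1,\dots,C_q)$ be Boolean labels and $\boldsymbol F$ a finite collection of features, each with finitely many (and at least two) values. These variables, generically denoted $X_i$, are the nodes of a directed acyclic graph. The *family* of $X_i$ consists of $X_i$ and its parents. We write $x,y,z$ for joint states of $(\boldsymbol C,\boldsymbol F)$.

Let $w$ be a nonnegative weight function on the joint states. We denote by $w_i(x)$ the total weight of the states agreeing with $x$ on the family of $X_i$, and by $w_i^-(x)$ that of the states agreeing with $x$ on the parents. We set

$$P_w(x):=\prod_i \frac{w_i(x)}{w_i^-(x)},$$

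with $P_w(x):=0$ if some $w_i(x)$ is zero. A data set is identified with its counting function, and a state with a unit weight on it. E.g., $D+2z$ is the data set $D$ with two more copies of $z$. Sums over data sets count multiplicities.

The *global* IDM with equivalent sample size $s$ consists of the networks $P_{D+st}$, where $t$ ranges over the strictly positive joint mass functions. Following [1], $\boldsymbol c'$ *dominates* $\boldsymbol c''$ given $\boldsymbol f$ if

$$\inf_t\frac{P_{D+st}(\boldsymbol c',\boldsymbol f)}{P_{D+st}(\boldsymbol c'',\boldsymbol f)}>1 .$$

This is a strict partial order. The classifier returns the set $\Gamma(D,\boldsymbol f)$ of *maximal*, i.e., undominated, sequences.

In the MNCC, one label (the *superclass*) is the parent of all the others, and each label is the parent of its own replicas of the features. For us, replicas are simply variables that coincide in the data. On this tree, the prior tables allowed in [1] are the marginals of a joint $t$, so $\Gamma$ is the set of maximal sequences of the MNCC.

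## 3. Missed and Safe Instances

Let $D$ consist of $N$ i.i.d. observations $z_1,\dots,z_N$ from an arbitrary distribution, which need not factorise according to the graph. An instance $z=(\boldsymbol c,\boldsymbol f)$ is *missed* if $\boldsymbol c\notin\Gamma(D,\boldsymbol f)$, and *safe* if $\Gamma(D,\boldsymbol f)=\{\boldsymbol c\}$. We compare

$$M:=\Pr(\text{a new instance is missed}\mid D),\qquad U:=\frac1N\,\#\{j: z_j\text{ is not safe}\}.$$

The first quantity is unknown, and it bounds the probability of a determinate but wrong answer. The second is read from the training data, with no validation set and no retraining.

Two labels are *adjacent* if some family contains both. Let $K$ be the number of nonempty sets of labels that are connected under this relation. We have $K=q$ when no two labels are adjacent, as in binary relevance. We have $K=q(q+1)/2$ for a chain, and $K=2^{q-1}+q-1$ for the MNCC.

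Given a set $J$ of labels, $z^J$ denotes $z$ with those labels negated, and $I(J)$ is the set of nodes whose family meets $J$. Only the factors in $I(J)$ distinguish $P_w(z^J)$ from $P_w(z)$. For $s>1$ we put $\sigma:=\min\{s-1,1\}$.

**Proposition 1.** *Let $w=D+\mu$, where $\mu\ge0$ has total weight at most $s$. If $\boldsymbol c'$ dominates $\boldsymbol c''$ and $P_w(\boldsymbol c'',\boldsymbol f)>0$, then $P_w(\boldsymbol c',\boldsymbol f)>P_w(\boldsymbol c'',\boldsymbol f)$. In particular, for $s>1$:*

*(i) if $z$ is missed and $\mu=(1+\sigma)z$, then $P_w(z^J)>P_w(z)$ for some connected $J$;*

*(ii) if $z$ is safe, $J\neq\emptyset$ and $P_w(z^J)>0$, then $P_w(z)>P_w(z^J)$.*

One unit of prior weight thus suffices to append the test instance to the data, as in conformal prediction [18]. The remaining weight $\sigma$ gives a margin. This margin is smaller than the effect of one observation, and typically far smaller than the sampling fluctuations.

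## 4. Dimension-Free Guarantees

### 4.1. High Confidence

**Theorem 1.** *For every $s>1$ there is $N_0$, depending only on $s$, with the following property. Let $N\ge N_0$ and $\omega:=N^{1/1000}$. For every network with $K\le\omega$ and every distribution of the data,*

$$\Pr\left(M>U+\omega^{-1}\right)\le e^{-\omega}.$$

This applies to the NCC with a Boolean class, to binary relevance with $q\le\omega$, and to the MNCC with $q\le\log_2\omega$.

The proof rests on a dichotomy. Many linearly independent comparisons are very unlikely to be close to a tie simultaneously. Otherwise, the comparisons close to a tie depend on the data through few parameters. The effect of a training instance on its own prediction need not be of this low-dimensional kind. A trace inequality shows that the IDM margin pays for it.

### 4.2. Many Labels

With a weaker form of confidence, $K$ can be almost exponential in $N$.

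**Theorem 2.** *For every $s>1$ there is a constant $A_s$ such that, for every network with $L:=\log(K+1)\le N$ and every distribution of the data,*

$$\mathbb E\left[\max\{M-U,0\}^2\right]\le A_s\sqrt{\frac LN}\,\log\frac{eN}{L}.$$

Since $K<2^q$, the right-hand side vanishes for every topology when $q=o(N)$. The dependence on the labels is a real phenomenon.

**Theorem 3.** *For all $s>0$ and $\eta>0$ there is $\varepsilon>0$ such that, for every large $N$, some network with $K=q\le e^{\eta N}$ and some distribution satisfy $\Pr(M\ge U+\varepsilon)\ge\varepsilon$. The network has no arcs between labels and two Boolean features per label.*

Hence, for fixed $s>1$, the excess of $M$ over $U$ vanishes uniformly over all distributions and all networks with at most $K$ connected sets if and only if $\log(K+1)=o(N)$.

### 4.3. Consequences

*The Bayesian Counterpart.* Consider the same network with a BDeu prior of equivalent sample size at most $s$. By Proposition 1, its prediction belongs to $\Gamma$. Its error probability is therefore $M$ plus the probability that it errs while the credal output is indeterminate and contains the truth. Under the assumptions of Theorem 1 or 2, its error in excess of $U$ is made of such recovered instances, up to the remainder.

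*Larger Outputs.* Replacing $\Gamma$ with a superset can only decrease $M$ and increase $U$. Theorems 1 and 2 therefore hold for the local IDM and for any outer approximation of the maximal sequences.

*Learned Topologies.* By a union bound, Theorem 1 holds with confidence $1-e^{-\omega/2}$ when the topology is selected from the data among $e^{\omega/2}$ given candidates with $K\le\omega$. This includes the choice of the superclass.

## 5. A Demonstrative Example

Let $s=2$, and let a single label be a fair coin.

First take one feature. With probability one half it equals the label. Otherwise it is an independent identifier, drawn from a set so large that repetitions are negligible. For large $N$, the Bayesian classifier has no training errors but a true error close to $1/4$. The credal classifier is indeterminate on all identifiers, including those seen once. Thus $U$ is close to $1/2$, and the memorised instances earn no credit.

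Now take $m$ features, each equal to the label with probability $3/4$, independently, where $N\le m\le e^{\sqrt N}$. By Hoeffding's inequality, with probability tending to one, all estimated probabilities are within $0.01$ of the true ones and every training instance has at least 70% of its features equal to its label. For large $N$ this gives $U=0$. Theorem 1 turns this observation into a guarantee on $M$ without using any knowledge of how the data were generated.

## 6. Conclusions

We have shown that, for $s>1$ and under the stated restrictions on the labels, the training performance of an IDM-based classifier certifies its reliability, whatever the number of features.

Several questions remain open. We do not claim that the rates are optimal, and the exponent in Theorem 1 has not been optimised. We do not know whether its confidence level extends to the whole range of Theorem 2. The case $s=1$, label-wise indicators, and unrestricted feature selection on the training data are not covered.

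## Appendix A. Proofs

In the proofs of Theorems 1 and 2, the constants hidden in $\lesssim$, $\gtrsim$, $O(\cdot)$ and $o(\cdot)$ depend only on $s$, and $J$ ranges over the connected sets. Conditioning on a data set means conditioning on its counts, not on the order of its elements.

**Proof of Proposition 1.** Rescaling $w$ leaves $P_w$ unchanged. By adding a multiple of $w$ to $\mu$, we can therefore assume that $\mu$ has weight exactly $s$. Put $x'=(\boldsymbol c',\boldsymbol f)$ and $x''=(\boldsymbol c'',\boldsymbol f)$, and let

$$t_\epsilon=(1-\epsilon-\epsilon^2)\mu/s+\epsilon y+\epsilon^2\nu,$$

where $y$ is a state and $\nu$ is uniform. As $\epsilon\to0$, the probability of $x''$ tends to $P_w(x'')>0$.

Suppose $w_i(x')=0$ for some $i$. Choose $y$ agreeing with $x'$ on the parents of $X_i$ but not on $X_i$. The $i$-th factor of $x'$ is then at most $\epsilon$, which contradicts dominance. So $P_w(x')>0$, and the ratio converges to $P_w(x')/P_w(x'')$, which must exceed one.

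For (i), this gives $P_w(z^J)/P_w(z)>1$ for some $J$. No family meets two connected components of $J$, so this ratio is the product of the corresponding ratios for the components. One of them exceeds one. For (ii), the only maximal element of a finite partial order dominates all the others. □

**Proof of Theorem 1.** We take $N$ large and set

$$r=\lceil2\omega\rceil,\quad k=\lceil\omega^5\rceil,\quad \vartheta=\omega^{-13},\quad T=\omega^{17},\quad \ell=\lceil\omega^{112}\rceil,\quad\rho=2kT .$$

Let $B$ be the first $k$ observations, $S_1$ the next $\ell$, and $n$ the rest. Put $S=S_1+B$.

*Step 1: linear approximation.* Fix $z$ and $J$, and put $x=z^J$. We omit $J$ from the notation when possible. For $i\in I(J)$, let $\iota_i=1$ if the parents of $X_i$ meet $J$, and $\iota_i=0$ otherwise. For a data set $Y$ define

$$\lambda_i(y,Y,\alpha)=\log(Y_i(y)+\alpha)-\iota_i\log(Y_i^-(y)+\alpha),\qquad \gamma_i(y,Y)=\frac1{Y_i(y)+1}-\frac{\iota_i}{Y_i^-(y)+1}.$$

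For $0<\alpha\le2$ we have $\partial\lambda_i/\partial\alpha\ge\gamma_i/4\ge0$. If $w=Y+\alpha z+\alpha'x$, then

$$\log\frac{P_w(z)}{P_w(x)}=\sum_{i\in I(J)}\big[\lambda_i(z,Y,\alpha)-\lambda_i(x,Y,\alpha')\big].$$

Call this sum $\Lambda^+(Y)$ when $(\alpha,\alpha')=(1+\sigma,\sigma)$, and $\Lambda^-(Y)$ when $(\alpha,\alpha')=(1,1+\sigma)$. By Proposition 1 and monotonicity in $\alpha'$, a missed $z$ has $\Lambda^+(D)<0$ for some $J$. A safe $z\in D$ has $\Lambda^-(D-z)>0$ for all $J$.

Let $\gamma(Y)=\sum_{i\in I(J)}[\gamma_i(z,Y)+\gamma_i(x,Y)]$. The *margin* satisfies

$$\Delta_z:=\Lambda^+(n)-\Lambda^-(n)\ge\sigma\gamma(n)/4>0. \tag{A.1}$$

It is positive because the first label of $J$ in a topological order has $\iota_i=0$.

Call $i\in I(J)$ *active* for $y$ if $n_i(y)\ge N^{1/4}$ and $n_i^-(y)\ge N^{1/2}$. Define

$$d_i(x,y)=\frac{y_i(x)}{n_i(x)}-\frac{\iota_i\,y_i^-(x)}{n_i^-(x)}$$

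if $i$ is active for $x$, and $d_i(x,y)=0$ otherwise. Here $y$ is regarded as a unit weight, so the numerators are indicators. Put

$$\psi_z(y)=\frac1{\Delta_z}\sum_{i\in I(J)}[d_i(z,y)-d_i(x,y)],\qquad g_z(Y)=\frac{\Lambda^-(n)}{\Delta_z}+\sum_{y\in Y}\psi_z(y).$$

We call $(g_z,\psi_z)$ a *form* of $z$. Each state has $K$ forms, which depend on the data only through $n$.

Say that $z$ is *regular* if each of its forms satisfies:

- (R1) $|\Lambda^\pm(n+S)-\Lambda^\pm(n)-\Delta_z\sum_{y\in S}\psi_z(y)|\le\Delta_z/10$, for both signs;
- (R2) $|\psi_z|>T$ on at most $\vartheta\ell/(8r)$ points of $S_1$, and on no point of $B$.

When $z$ is an element of $B$, it is first removed from $B$ and $S$ in these conditions. We claim that, given $D$ and $z$, irregularity has probability $O(\omega^{-2})$ in both cases.

Let $Y$ be $D$ or $D-z$, accordingly, so that $S$ is a random subset of $Y$. Consider one term $\lambda_i$, say that of $x$, with $\alpha\in[\sigma,2]$. Put $a=Y_i(x)$, $b=Y_i^-(x)-a$ and $\gamma_i=\gamma_i(x,Y)$. Let $u,v$ be the corresponding counts in $S$, and set

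$$W=u\gamma_i+\frac{\iota_iv}{a+b+1}.$$

Since $\iota_ib/(a+b+1)\le(a+1)\gamma_i$, we have $\mathbb EW\lesssim\ell(a+1)\gamma_i/N$.

If $\iota_i=1$, the partial derivatives of $\lambda_i$ at counts $(a',b')$ are

$$\frac{b'}{(a'+\alpha)(a'+b'+\alpha)}\qquad\text{and}\qquad-\frac1{a'+b'+\alpha}.$$

If $\iota_i=0$, they are $1/(a'+\alpha)$ and zero. Integrating from $(a-u,b-v)$ to $(a,b)$, with $u+v\le2\ell$, shows that the increment of $\lambda_i$ is $O(\ell^2W)$. Since $\ell\le N^{1/4}$, we also have $\sum_{y\in S}|d_i(x,y)|\lesssim W$.

If $a\ge2\sqrt N$, the node is active. The denominators above then differ from those in $d_i$ by a relative amount $O(\ell N^{-1/2})$, and $b'$ differs from $b-v$ by at most $v$. So the increment differs from $\sum_{y\in S}d_i(x,y)$ by $O(\ell N^{-1/2}W)$. Using this estimate for $a\ge2\sqrt N$ and the previous ones otherwise, the expected error of the term is $O(\ell^3N^{-1/2}\gamma_i)$.

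Next, $\gamma_i(x,n)\ge\gamma_i(1-\iota_iv/b)$, with $0/0:=0$. By Markov's inequality, $\gamma(n)\ge\gamma(Y)/2$ except with probability $O(\ell/N)$. On this event $\Delta_z\gtrsim\gamma(Y)$. Restricted to it, (R1) fails with probability $O(\ell^3N^{-1/2})$, and each point of $S$ has $\mathbb E|\psi_z|\lesssim1$. So (R2) fails with probability $O(r/(T\vartheta)+k/T)=O(\omega^{-3})$. Summing over the $K$ forms proves the claim.

Let $M'$ be the probability that a new instance is regular and has a form with $g_z(S)\le-0.9$. Let $1-U'$ be the fraction of $z\in B$ that are regular and have $g_z(S-z)\ge-0.1$ for all forms. By (R1) and the claim,

$$M-U\le\mathbb E[M'-U'\mid D]+O(\omega^{-2}). \tag{A.2}$$

In the remaining steps we condition on $n$ and prove

$$\Pr\left(M'-U'>\tfrac1{2\omega}\right)\lesssim e^{-r}. \tag{A.3}$$

This suffices. By Markov's inequality, the probability of the event in (A.3) given $D$ exceeds $1/(4\omega)$ with probability $O(\omega e^{-2\omega})\le e^{-\omega}$. For the other data sets, (A.2) gives $M-U\le1/\omega$.

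*Step 2: the forms close to a tie have low rank.* Call a form *live* if $|g_z(S_1)|\le\rho$ and $|\psi_z|>T$ on at most $\vartheta\ell/(8r)$ points of $S_1$. Call it *close* to a linear space $V$ of functions if some $R\in V$ satisfies, for a new observation $y$,

$$\Pr\big(|\psi_z(y)-R(y)|>\vartheta\ \text{ or }\ |\psi_z(y)|>T\big)\le\vartheta. \tag{A.4}$$

A sequence of forms $\psi_1,\dots,\psi_r$ is *free* if none is close to the span of the constants and its predecessors. We show that a fixed free sequence is entirely live with probability at most

$$\Big(O\big(\rho/\sqrt{\ell\vartheta^3}\big)\Big)^r. \tag{A.5}$$

The Fourier argument is that of Esseen and Halász [9, 11].

If some $j$ has $\Pr(|\psi_j|>T)>\vartheta/(4r)$, Chernoff's bound shows that this form is live with probability at most $e^{-\vartheta\ell/(32r)}$, which is below (A.5). Otherwise, the set $G$ on which all $|\psi_j|\le T$ has probability at least $1-\vartheta/4$. Let $\Sigma$ be the covariance matrix of $(\psi_1,\dots,\psi_r)$ conditional on $G$. By freeness, the residual variance of each $\psi_j$ on its predecessors is at least $\vartheta^3/2$. Hence $\det\Sigma\ge(\vartheta^3/2)^r$.

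Except with the negligible probability $e^{-\ell/8}$, at least $\ell/4$ points of $S_1$ lie in $G$. Condition on which ones do, and on the values of the others. If $\|\theta\|_\infty\le1/\rho$ and $y,y'\in G$, then $|\sum_j\theta_j(\psi_j(y)-\psi_j(y'))|\le r/k\le1$. Since $\cos\xi\le1-\xi^2/3$ on $[-1,1]$, the characteristic function of one summand has modulus at most $\exp(-\theta^\top\Sigma\theta/3)$.

The function $\prod_j\big(\sin(\xi_j/2\rho)/(\xi_j/2\rho)\big)^2$ is at least $0.9^r$ on $[-\rho,\rho]^r$. It is the Fourier transform of a density bounded by $\rho^r$ and supported on $\|\theta\|_\infty\le1/\rho$. The probability that all $|g_j(S_1)|\le\rho$ is therefore at most

$$(\rho/0.9)^r\int_{\mathbb R^r}e^{-\ell\theta^\top\Sigma\theta/12}\,d\theta,$$

which gives (A.5).

Call $S_1$ *good* if there is a space $V$ of dimension at most $r$ such that the set $Z$ of states having a live form not close to $V$ has probability at most $\vartheta$. If $S_1$ is not good, draw $r$ new instances one after another. With probability at least $\vartheta^r$, one can choose a form from each so as to obtain a free, live sequence. Averaging over $S_1$ and using (A.5) for each of the $K^r$ choices,

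$$\Pr(S_1\text{ is not good})\le\Big(O\big(K\rho\,\ell^{-1/2}\vartheta^{-5/2}\big)\Big)^r=\big(O(\omega^{-1/2})\big)^r\le e^{-r}.$$

Fix a good $S_1$ and its space $V$. For each live form of each $z\notin Z$, fix $R_z\in V$ satisfying (A.4).

Generate $B$ and an independent copy $B'$ by drawing a *pool* of $k$ pairs of observations, and splitting each pair by a fair coin. An ordered pair $(z,y)$ of distinct members of the pool is *bad* if $z\in Z$, or if $y$ lies in the event of (A.4) for some live form of $z$. This has probability at most $(K+1)\vartheta$. So $r$ disjoint bad pairs exist with probability at most $(4k^2(K+1)\vartheta)^r\le e^{-r}$.

Outside this event, *discard* the members of a maximal collection of disjoint bad pairs. They are fewer than $2r$. Any two distinct *retained* members satisfy, for every live form of $z$,

$$|\psi_z(y)-R_z(y)|\le\vartheta,\qquad|\psi_z(y)|\le T. \tag{A.6}$$

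*Step 3: the diagonal.* Eq. (A.6) says nothing about $R_z(z)$. Call a retained $z$ *exceptional* for $J$ if its form for $J$ is live and $R_z(z)<-1/2$. We show that each $J$ has $O(r^2\log^2N)$ exceptional members.

Define a vector $\phi(y)$ with one coordinate for each $i\in I(J)$ and each state $\xi$ of the family of $X_i$. If $i$ is active for $y$, and $\xi$ agrees with $y$ on the parents, the coordinate is

$$\sqrt{n_i(\xi)}\left(\frac{\mathbb 1[\xi\text{ agrees with }y]}{n_i(y)}-\frac{\iota_i}{n_i^-(y)}\right).$$

Otherwise it is zero. When $i$ is active for both $x$ and $y$, it contributes $d_i(x,y)$ to $\langle\phi(x),\phi(y)\rangle$. The vectors $\phi(z)$ and $\phi(z^J)$ have disjoint supports.

Put $p_z=\|\phi(z)\|^2$ and $p'_z=\|\phi(z^J)\|^2$. Then $\Delta_z\psi_z(z)=p_z$. Active counts are at least $N^{1/4}$, so integrating $\partial\lambda_i/\partial\alpha$ over the active nodes gives

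$$\Delta_z\ge(1-o(1))(\sigma p_z+p'_z). \tag{A.7}$$

Suppose that $i$ is not active for $y$ but contributes to $\Delta_z\psi_z(y)$. Then $\iota_i=1$, $n_i^-(y)\ge N^{1/2}$ and $n_i(y)<N^{1/4}$. The contribution is at most $N^{-1/2}$ in absolute value, while $\gamma_i(y,n)\gtrsim N^{-1/4}$. By (A.1),

$$\Delta_z\psi_z(y)=\langle\phi(z)-\phi(z^J),\phi(y)\rangle+O(N^{-1/4}\Delta_y). \tag{A.8}$$

First consider the $j\le2k$ exceptional members whose margins lie in one dyadic interval $[\Delta,2\Delta)$. On these members, let $H$ be the matrix of inner products in (A.8). Let $\Pi$ be the orthogonal projector onto the kernel of $(\Delta_zR_z(y))_{z,y}$, so that $\operatorname{tr}(I-\Pi)\le r$.

By (A.6) and (A.8), $H$ is the sum of that low-rank matrix, a diagonal matrix with entries at least $p_z+\Delta_z/2$, and a matrix of operator norm $O(k(\vartheta+N^{-1/4})\Delta)=o(\Delta)$. Since $p_z\lesssim\Delta$ and $0\le\Pi_{zz}\le1$,

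$$\operatorname{tr}(H\Pi)\ge\sum_z(p_z+\Delta_z/2)-O(r\Delta)-o(j\Delta).$$

On the other hand, $\langle u-u',u\rangle\le\|u-u'/2\|^2$ for all vectors $u,u'$. So the quadratic form of $H$ is bounded by that of the Gram matrix of the vectors $\phi(z)-\phi(z^J)/2$, and

$$\operatorname{tr}(H\Pi)\le\sum_z(p_z+p_z'/4).$$

By (A.7), $p'_z\le(1+o(1))\Delta_z$. Comparing the two bounds gives $j\lesssim r$.

It remains to count the occupied dyadic intervals. We use a volume argument of the kind known for the eluder dimension [16]. Take $j$ exceptional members whose margins increase by a factor of at least $N^2$ each time. If $y$ precedes $z$, then (A.7) and (A.8) give $|\psi_z(y)|\lesssim1/N$, so $|R_z(y)|\le2\vartheta$.

The matrix $(R_z(y)/R_z(z))$ thus has rank at most $r$, unit diagonal, entries of size at most $4\vartheta$ below the diagonal, and entries $O(T)$ above it. Consider the $2^j$ sums of subsets of its columns. Any two differ by at least $1-4j\vartheta\ge1/2$ in the row of the last column on which the subsets disagree. They lie in a ball of radius $O(kT)$, for the maximum norm, in a space of dimension at most $r$. Hence $2^j\le(O(kT))^r$, and $j\lesssim r\log N$. So $O(r\log^2N)$ dyadic intervals are occupied, as required.

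*Step 4: symmetrisation* [17]. Condition on the pool. For a live form of a retained $z$, put

$$\hat g_z=g_z(S_1)+\sum_{y\in B\text{ discarded}}\psi_z(y)+\sum_{y\in B\text{ retained}}R_z(y).$$

Let $h(z)=1$ if $z$ is retained and has either a form with $g_z(S_1)<-\rho$ or a live form with $\hat g_z<-3/4$. Otherwise let $h(z)=0$.

Suppose that a retained $z\in B'$ lies in the event defining $M'$. By (R2), the witnessing form either has $g_z(S_1)<-\rho$ or is live. In the second case $\hat g_z\le-0.9+k\vartheta$. Thus $h(z)=1$.

Suppose that a retained $z\in B$ is exceptional for no $J$ and is counted in $1-U'$. All its forms have $g_z(S_1)\ge-0.1-kT>-\rho$. The live ones satisfy

$$\hat g_z\ge g_z(S-z)+R_z(z)-k\vartheta\ge-0.6-k\vartheta.$$

Thus $h(z)=0$.

The function $h$ depends on the coins only through a subset of the discarded members and a linear functional on $V$. At most $2kK$ half-spaces in dimension $r$ determine at most $(2kK+1)^r$ membership patterns. So there are at most $4^r(2kK+1)^r=e^{O(\omega\log N)}$ possible functions $h$.

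By Hoeffding's inequality, the average of a fixed $h$ over $B'$ exceeds that over $B$ by $1/(8\omega)$ with probability at most $e^{-\omega^3/128}$. The same bound holds for the probability that the frequency in $B'$ of the event defining $M'$ falls below $M'-1/(8\omega)$. Discarded and exceptional members number $O(Kr^2\log^2N)=o(k/\omega)$. A union bound proves (A.3). □

Theorem 2 needs two preparatory results. Let $z_1',\dots,z_N'$ be an independent copy of the data, and let $D_k:=z_{k+1}+\dots+z_N$.

**Proposition 2.** *Let a connected set $J^*$ and a number $W\in[0,1]$ be functions of $D$. For each $J$, let $a_J(y,y')$ be an antisymmetric function, possibly depending on $z_{k+1},\dots,z_N$. Put $a=a_{J^*}(z_1,z_1')$. Then, for every $\lambda>0$,*

$$\mathbb E[Wa]\le\frac L{\lambda k}+\frac\lambda2\mathbb E[a^2],\qquad\text{and hence}\qquad\mathbb E[Wa]\le\sqrt{2L\,\mathbb E[a^2]/k}.$$

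*Proof.* Let $Q_J=\sum_{j\le k}[a_J(z_j,z_j')-\lambda a_J(z_j,z'_j)^2/2]$. Antisymmetry and $\cosh\xi\le e^{\xi^2/2}$ give $\mathbb Ee^{\lambda Q_J}\le1$. By Jensen's inequality, $\mathbb E\max\{0,\max_JQ_J\}\le L/\lambda$. This bounds $\mathbb E[WQ_{J^*}]$, whose $k$ summands have equal expectations. □

**Proposition 3.** *Let $H(Y)=h_0+\sum_ih_i(Y)$, where $h_0>0$ is constant and $h_i=\log(1+b/(a+\alpha))$. In each term $\alpha\in[\sigma,1]$, $a$ counts the points of $Y$ in a set, and $b$ counts those in a disjoint set, plus a constant equal to zero or one. Define*

$$\nabla_y(Y)=\log\frac{H(Y+y)}{H(Y)},\qquad\pi_y(Y)=\frac{\sum_i|h_i(Y+y)-h_i(Y)|}{H(Y)}.$$

*There is $\delta\in(0,1/4)$, depending only on $s$, with the following properties. Let $Y$ have $N-1$ points, let $1\le k\le\delta N$, and obtain $Y^\circ$ by deleting $k-1$ points at random. Then, for every $y$:*

*(a) $\mathbb E\min\{1,N|\nabla_y(Y^\circ)-\nabla_y(Y)|\}\lesssim k/N+\min\{1,k\pi_y(Y)\}$;*

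*(b) $\pi_y(Y^\circ)\ge\pi_y(Y)/3$ with probability at least $1/2$.*

*Moreover, every data set $Y'$ satisfies*

*(c) $\sum_{y\in Y'}\min\{1,k\pi_y(Y'-y)\}\lesssim k$.*

*Proof.* The sign of $h_i(Y+y)-h_i(Y)$ is determined by $y$. Let $f$ be either $h_i$ or the absolute value of this increment. Unless it vanishes identically, $f=\log(1+R)$ with $R$ one of

$$\frac b{a+\alpha},\qquad\frac b{(a+\alpha)(a+b+1+\alpha)},\qquad\frac1{a+b+\alpha}.$$

Concavity gives $|\log(1+\lambda R)-\log(1+R)|\le|\lambda-1|\log(1+R)$ for $\lambda\ge0$. Deleting a point counted by $a$ changes $R$ by a relative amount of at most $3/(a-1+\alpha)\le3/(\sigma a)$. Deleting a point counted by $b$ changes it by at most $1/(\sigma b)$. Hence, for every data set $Y'$,

$$\sum_{y'\in Y'}|f(Y'-y')-f(Y')|\le4f(Y')/\sigma. \tag{A.9}$$

Iterating gives $\mathbb E|f(Y^\circ)-f(Y)|\le\tau f(Y)$ with $\tau\lesssim k/N$. Choose $\delta$ so that $\tau\le1/8$. The numerator and the denominator of $\pi_y$ each change by more than one half of their value with probability at most $2\tau$. This proves (b).

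Let $p(Y)=H(Y+y)/H(Y)-1$. The event $H(Y^\circ)\ge H(Y)/2$ fails with probability at most $2\tau$. Restricted to that event, the same estimates give $\mathbb E|p(Y^\circ)-p(Y)|\le4\tau\pi_y(Y)$. By concavity, $1+p\ge\sigma/2$ always holds, and there the logarithm is $(2/\sigma)$-Lipschitz. This proves (a).

For (c), put $e_y=\sum_i|h_i(Y')-h_i(Y'-y)|/H(Y')$. By (A.9), these numbers sum to at most $4/\sigma$. If $e_y\le1/2$, then $\pi_y(Y'-y)\le2e_y$. So the summand in (c) is always at most $2ke_y$. □

**Proof of Theorem 2.** *Step 1: a function between missed and safe.* Fix $z$, and put $x=z^J$ and $h_0=1/(N+1)$. Define

$$H_J(Y)=h_0+\sum_{i\in I(J)}\log\frac{w_i^-(z)}{w_i(z)}\quad(w=Y+z),$$

$$H'_J(Y)=h_0+\sum_{i\in I(J)}\log\frac{w_i^-(x)}{w_i(x)}\quad(w=Y+z+\sigma x).$$

Both have the form required by Proposition 3. Let $g_J=\log(H_J/H'_J)$, $G=\max_Jg_J$ and $\kappa=\sigma/(2N+4)$. Let $u(Y,z)$ be $G(Y)/\kappa$ truncated to $[0,1]$.

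If $z\in D$ is safe, Proposition 1(ii) with $\mu=y+\sigma x$ gives $H_J<H_J'$ at $D-z+y$, for every $y$ and $J$. Here we use that adding $\sigma x$ cannot decrease the terms of $z$. So $u(D-z+y,z)=0$.

Suppose instead that $z$ is missed. Each term of $H_J(D)$ is an integral of $dv/v$ over a subinterval of $[1,N+1]$. Adding $\sigma z$ replaces the integrand with $1/(v+\sigma)\le(1-2\kappa)/v$. Adding $\sigma z$ and removing $\sigma x$ cannot decrease the terms of $x$. Proposition 1(i) therefore gives a $J$ with

$$0\le H'_J(D)-h_0<(1-2\kappa)(H_J(D)-h_0).$$

A positive term of $H_J$ is at least $\log(1+1/N)\ge h_0$. Hence $H'_J<(1-\kappa)H_J$, and $u(D,z)=1$.

*Step 2: stability.* Let $D'=D_1+z_1'$. We prove that, for every $z$,

$$\mathbb E\,(u(D,z)-u(D',z))^2\le\beta,\qquad\text{where }\beta\lesssim\sqrt{L/N}\,\log(eN/L). \tag{A.10}$$

The first inequality below adapts Kane's argument for intersections of half-spaces [13]. The dyadic decomposition follows an idea of [4, 10]. Put $k^*=\lfloor\delta N\rfloor$. We may assume $\lceil L\rceil\le k^*$, since (A.10) is trivial otherwise.

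Let $\chi(\xi)$ be $\xi/\kappa$ truncated to $[-1,1]$. Let $J^*$ maximise $g_J(D)$, with a fixed rule for ties, and define

$$V_k=\chi\big(g_{J^*}(D_k+z_1)-g_{J^*}(D_k+z_1')\big).$$

Write $u=u(D,z)$, and obtain $u',V_1'$ by exchanging $z_1$ and $z_1'$. With $\xi=G(D)-G(D')$, we have $V_1\ge\chi(\xi)$ and $V_1'\ge-\chi(\xi)$. Therefore

$$uV_1+u'V_1'\ge(u-u')\chi(\xi)\ge(u-u')^2,$$

and the left-hand side of (A.10) is at most $2\mathbb E[uV_1]$.

We claim that

$$\mathbb E|V_k-V_1|\lesssim(k+L)/N\qquad(k\le k^*). \tag{A.11}$$

Given $D_1,z_1,z_1'$, the set $J^*$ is fixed and $D_k$ is a random subset of $D_1$. By Proposition 3(a), it suffices to bound $\mathbb E\min\{1,k\pi_y(D_1)\}$ by $O((k+L)/N)$, for $y\in\{z_1,z_1'\}$ and $H\in\{H_{J^*},H'_{J^*}\}$. For $y=z_1$, this is part (c) applied to $D$.

For $y=z_1'$, put $\zeta(y)=\min\{1,k\pi_y(D_{k^*})\}$. Given $D$ and $D_{k^*}+z_1$, the point $z_1$ is uniform in the latter. So (c) yields $\mathbb E\zeta(z_1)\lesssim k/N$. Apply Proposition 2 with $k^*$ in place of $k$, $W=\lambda=1$ and $a=\zeta(z_1')-\zeta(z_1)$. Since $a^2\le\zeta(z_1')+\zeta(z_1)$, we obtain

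$$\mathbb E\zeta(z_1')\le3\,\mathbb E\zeta(z_1)+2L/k^*.$$

By (b), $\mathbb E\min\{1,k\pi_{z_1'}(D_1)\}\le6\,\mathbb E\zeta(z_1')$. This proves (A.11).

Let $k_j=2^j\lceil L\rceil$, and let $k_p$ be the last such number not exceeding $k^*$. Write

$$V_1=(V_1-V_{k_0})+\sum_{j<p}(V_{k_j}-V_{k_{j+1}})+V_{k_p}.$$

Multiply by $u$ and take expectations. The first term is $O(L/N)$. By (A.11), the $j$-th difference has second moment $O(k_j/N)$, so Proposition 2 bounds its contribution by $O(\sqrt{L/N})$. It gives the same bound for the last term. As $p\lesssim\log(eN/L)$, (A.10) follows.

*Step 3: the second moment.* This computation is classical [3, 8]. Let $z_0$ be a further observation, and put $Y_j=D-z_j+z_0$. Let $\bar u(Y)$ be the mean of $u(Y,z)$ over a new $z$, and set $\xi_j=u(Y_j,z_j)-\bar u(Y_j)$. By Step 1,

$$M-U\le\frac1N\sum_j\big[\bar u(D)-\bar u(Y_j)\big]-\frac1N\sum_j\xi_j.$$

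The first average has second moment at most $\beta$.

For $i\ne j$, let $\xi_i^{(j)}$ be $\xi_i$ with $z_j$ replaced by $z_j'$. Both $\xi_j$ and $\xi_j^{(i)}$ have zero mean over $z_j$, on which $\xi_i^{(j)}$ does not depend. The same holds with $i$ and $j$ exchanged. Hence

$$\mathbb E[\xi_i\xi_j]=\mathbb E\big[(\xi_i-\xi_i^{(j)})(\xi_j-\xi_j^{(i)})\big]\le\beta.$$

The second average thus has second moment at most $\beta+1/N$. The theorem follows from (A.10). □

**Proof of Theorem 3.** Choose $\theta\in(1/5,1/4]$ such that the Kullback–Leibler divergence $I$ of the Bernoulli law of mean $1/5$ from that of mean $\theta$ is below $\min\{\eta,0.01\}$. Each label is the only parent of two features. Independently across labels, the triple (label, first feature, second feature) equals $(1,1,1)$ with probability $\theta$. It equals each of $(0,1,0)$ and $(0,0,1)$ with probability $(1-\theta)/2$.

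Fix one label. Let $v,a,b$ be the counts of these three triples, and put $\varphi=v-ab/(a+b)$. Under every prior, $N+s$ times the probability of $(1,1,1)$ is within $s$ of $v$. For $(0,1,1)$, it is within $s$ of $ab/(a+b)$. So, given the features $(1,1)$, relevance dominates if $\varphi>2s$, and irrelevance dominates if $\varphi<-2s$.

Given the features $(1,0)$, the corresponding quantity is at least $a^2/(N+s)$ for irrelevance and at most $s$ for relevance. The case $(0,1)$ is symmetric. For $a,b\ge N/10$ and large $N$, the true value dominates in both cases.

Call the label *sound* if $v,a,b\ge N/10$ and $\varphi>2s$. Call it *reversed* if $v,a,b\ge N/10$ and $\varphi<-2s$. Let $p$ be the probability that it is not sound, and $p'$ the probability that it is reversed. Since $\theta>1/5$, we have $p\to0$.

Put $d=\lfloor4s\rfloor+1$. The outcome with $v=\lfloor N/5\rfloor-d$ and $|a-b|\le1$ is reversed, so Stirling's formula gives $p'\ge e^{-IN-O(\log N)}$. Some count is below $N/10$ with probability at most $3e^{-N/50}=o(p')$.

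Take an outcome with all counts at least $N/10$ and $\varphi\le2s$. The injective map $(v,a,b)\mapsto(v-d,a+d,b)$ sends it to an outcome with $\varphi<-2s$. It multiplies the probability by at least $((v-d)/N)^d\ge20^{-d}$. Hence $p\le2\cdot20^dp'$ for large $N$.

Take $q=\lceil1/p\rceil$, which is at most $e^{\eta N}$ for large $N$. One label is reversed and all the others are sound with probability

$$qp'(1-p)^{q-1}\ge20^{-d}/8.$$

On this event, every new instance for which the reversed label is relevant is missed, so $M\ge\theta$. Every training instance for which it is irrelevant is safe, because probability ratios factorise over the labels. For the reversed label, $v<ab/(a+b)\le(N-v)/4$, so $U\le v/N<1/5$. The theorem holds with $\varepsilon=\min\{\theta-1/5,\;20^{-d}/8\}$. □
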